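# Covertly Resetting a Gaussian AR(1) System: How Often, and with How Much Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose Alice can reset a stable scalar Gaussian AR(1) system, with gain $a\ne0$, to its stationary distribution at secret times. Willie watches the output for $n$ steps through a clean channel. We ask how many resets Alice can hide, and how much she must learn about the output in order to time them.

We find the exact exponent of the number of covert resets for every budget of $n^\gamma$ nats of timing information, measured by maximal leakage. It is $\min\{1/2,1-|a|\}$ without information and $\min\{1/2,1-a^2\}$ with unlimited information, and it follows an explicit curve in between. For $a^2<1/2$, we determine the limiting trade-off between resets, information and covertness, including constants. For $a^2>1/2$, the square-root law fails: with unlimited information, the number of covert resets is of order $n^{1-a^2}(\log n)^{a^2-1/2}$, and we give the exact limiting covertness at this scale. The converses hold for all causal randomized timing rules.

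## I. Introduction

A reset is one of the simplest ways to interfere with a system: the state is discarded, and the system starts afresh. If the new state is drawn from the stationary distribution, neither the trajectory before the reset nor the one after it need look unusual. Only the transition between them does. How unusual it looks depends on the state that was discarded, so a controller who watches the system can choose her moment.

Amihood and Cohen [1] introduced covert control of an AR(1) system, with resetting the memory as one of the objectives. They showed that a single reset is $\varepsilon$-covert if $|a|\le\sqrt{1-e^{-4\varepsilon^2}}$, and that it is detected if $|a|$ is close to one and Willie knows its time. They also pointed to a trade-off between information, control and covertness, and left its characterization open. This suggests two questions. If the times are secret, how many resets can Alice hide? And what is information about the output worth when she chooses them?

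### A. Main Contribution

We answer these questions for a stable Gaussian AR(1) system observed through a clean channel. The reset mechanism of [1] is taken as given, and Alice is charged only for the information used to decide when to trigger it.

Theorem 1 gives the exponent of the number of covert resets under a budget of $n^\gamma$ nats. Every stable gain allows polynomially many. For $|a|\le1/2$, information does not affect the exponent. For $|a|>1/2$ it does, but only beyond $n^{(1-|a|)/2}$ nats. For example, at $a=0.9$ the exponent equals $0.1$ up to $\gamma=0.05$, and then rises to $0.19$.

Theorem 2 gives the exact three-fold trade-off for $a^2<1/2$, when Alice makes $c\sqrt n$ resets and uses $\rho>0$ nats per reset. Theorem 3 gives the exact limiting covertness for $a^2>1/2$ under unlimited information. At $a^2=1/2$ we determine only the exponent. The optimal controllers prefer to reset *small* states, in contrast to the threshold controller of [1].

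### B. Related Work

*1) Covert communication:* The square-root law was established in [2]. Exact constants were found in [3] under relative entropy and in [4] under total variation. The benefit of secret timing was studied in [5].

*2) Covert control:* Stealthy attacks on linear systems under a divergence constraint are treated in [6], and covert attacks on finite Markov decision processes in [7]. Closest to our question, Santi, Chen and Gündüz [8] prove a square-root law, up to constants, for finite state spaces under a relative entropy constraint. They do not limit the controller's information. They also show that under total variation, one coin flip yields a linear *expected* gain. We therefore require the resets to occur with probability one.

*3) Sparse detection:* Detection of sparse mixtures of independent observations is well understood [9]–[12], including non-Gaussian limits on the boundary [9], [13], [14]. In particular, contaminating standard Gaussians by $\mathcal N(0,\sigma^2)$ samples, $\sigma>1$, becomes detectable at $n^{\min\{1/2,1/\sigma^2\}}$ such samples [11], [12]. Our two extreme exponents have this form, with $\sigma^2=1/(1-|a|)$ and $\sigma^2=1/(1-a^2)$. We borrow tail counting and truncation from this literature. There, however, the contamination rule is fixed. Here it is optimized over feedback controllers under an information constraint, and it changes the later states.

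## II. Problem Formulation

Consider the system
$$X_t=aX_{t-1}+Z_t-U_t,\qquad t=1,\dots,n.$$
Replacing $X_t$ by $(-1)^tX_t$ reverses the sign of the gain, so we assume $0<a<1$. Put $s=\sqrt{1-a^2}$. After scaling, the $Z_t$ are i.i.d. $\mathcal N(0,s^2)$, and $X_0\sim\mathcal N(0,1)$ is independent of them.

At time $t$, Alice chooses $R_t\in\{0,1\}$, and
$$U_t=R_t\,a(X_{t-1}-\tilde X_t),$$
where $\tilde X_t\sim\mathcal N(0,1)$ is drawn afresh after her choice. Thus, if $R_t=1$, then $X_t$ is standard Gaussian and independent of the past. This is the reset of [1, Theorem 4].

**Definition 1.** A *controller* is a sequence of kernels $p_t(r_t\mid x_0^{t-1},r_1^{t-1})$. Its number of resets is $K=\sum_tR_t$. With $p(\mathbf r\|\mathbf x)=\prod_tp_t(r_t\mid x_0^{t-1},r_1^{t-1})$, its *information* is
$$\mathcal I=\log\sum_{\mathbf r\in\{0,1\}^n}\sup_{\mathbf x}p(\mathbf r\|\mathbf x).$$

This is the maximal leakage [15] of the channel from the output to the schedule $\mathbf r$. It vanishes for schedules chosen in advance. If, given a random seed, the schedule is determined by a sensor transcript with at most $e^B$ possible values, then $\mathcal I\le B$. Hence our converses apply to every such link.

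Willie knows the controller, but not its random choices. He observes $X_0,\dots,X_n$ and tests the uncontrolled law $\mathbb P_0$ against the controlled law $\mathbb P_1$. The least sum of his two error probabilities is $1-\mathcal V_T(\mathbb P_0,\mathbb P_1)$, where $\mathcal V_T$ is the total variation between the output laws. As in [1], Alice is $\varepsilon$-covert if $\mathcal V_T\le\varepsilon$.

**Definition 2.** $\varepsilon^*(n,k,B)$ is the infimum of $\mathcal V_T(\mathbb P_0,\mathbb P_1)$ over controllers with $K\ge k$ almost surely and $\mathcal I\le B$.

### A. Notations

We write $\varphi$ and $Q$ for the standard Gaussian density and upper tail, and $\langle g\rangle=\int g\varphi$. The innovation is $Y_t=X_t-aX_{t-1}$. The history $\mathcal F_{t-1}$ consists of $X_0^{t-1}$ and $R_1^t$, so it includes the decision at time $t$. Constants $C$ do not depend on $n$ or on the controller in a converse. "With high probability" (w.h.p.) means with probability tending to one.

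### B. Preliminaries

The likelihood ratio of a reset against an ordinary transition from $x$ to $y$ is
$$\ell(x,y)=\frac{s\,\varphi(y)}{\varphi((y-ax)/s)}=s\exp\Big(\frac{(ay-x)^2}{2s^2}-\frac{x^2}2\Big).\tag{1}$$
Write $\ell_t=\ell(X_{t-1},X_t)$. For $1\le b<1/a^2$, Gaussian integration gives
$$\mathbb E_0[\ell_t^b\mid X_{t-1}=x]=\frac{s^b}{\sqrt{1-ba^2}}\exp\Big(\frac{b(b-1)a^2x^2}{2(1-ba^2)}\Big).\tag{2}$$
A *Markov controller* resets with probability $p(X_{t-1})$. For such a controller,
$$\mathcal V_T=\mathbb E_0(1-L)^+,\qquad L=\prod_t(1+\eta_t),\qquad \eta_t=p(X_{t-1})(\ell_t-1),\tag{3}$$
and the $\eta_t$ are martingale differences under $\mathbb P_0$.

We use two standard facts about martingale differences. First, $\mathbb E|\sum\eta_t|^b\le2\sum\mathbb E|\eta_t|^b$ for $1\le b\le2$ [17]. Second, if an array satisfies the Lindeberg condition and the sum of its conditional variances tends in probability to a constant $\sigma^2$, then its sum converges in law to $\mathcal N(0,\sigma^2)$ [18, Corollary 3.1].

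**Lemma 1.** For $0<\theta<1/2$, we have $\mathbb E_1e^{\theta X_t^2}\le C_\theta$ for all $t$ and all controllers. If $\mathbb E_1K\le2n^{3/4}$, then every bounded measurable $g$ satisfies
$$\mathbb E_1\Big|\sum_{t=1}^ng(X_{t-1})-n\langle g\rangle\Big|\le C\|g\|_\infty n^{7/8}.$$

**Lemma 2.** Suppose $K\ge k$ and $\mathcal I\le B$. Let $S_j$ be the state just before the $j$th reset. The law of $(S_1,\dots,S_k)$ is at most $e^B$ times that of $k$ independent standard Gaussians.

This is a feedback version of the change-of-measure inequality for maximal leakage [16].

**Lemma 3.**

(i) Suppose a controller makes at least $k$ resets by time $n-k$ w.h.p. It can be modified so that $K\ge k$ always, without increasing $\mathcal I$ and with a change of $o(1)$ in $\mathcal V_T$.

(ii) Let $\mathbb P_1'$ be the law under the *capped* controller, which stops resetting after $\lceil n^{3/4}\rceil$ resets. For every set $\mathcal A$ of outputs,
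$$\mathcal V_T(\mathbb P_0,\mathbb P_1)\ge\mathbb P'_1(\mathcal A)-\mathbb P_0(\mathcal A)-Cn^{-1/2}.$$

**Lemma 4.** Let $\xi_1,\dots,\xi_n\in(0,\infty]$ be an adapted array, and fix $A<\infty$. Suppose $\mathbb P(\xi_t\le A\mid\mathcal F_{t-1})$ is bounded by a deterministic $o(1)$. Suppose also that $\sum_t\mathbb P(\xi_t\le v\mid\mathcal F_{t-1})\to\int_0^v\lambda$ in probability for each $v\le A$, with $\lambda$ deterministic and integrable. Then the points in $(0,A]$ converge in law to a Poisson process of intensity $\lambda$.

The lemmas are proved in Appendix A.

## III. Main Results

We begin with the exponent, for all gains and budgets. We then refine it, first under a limited-information controller and then under a maximal-information controller.

Let $\bar\kappa=\min\{1/2,1-a^2\}$. For $a\le1/2$, put $\kappa^*(\gamma)=1/2$. For $a>1/2$, define the continuous function
$$\kappa^*(\gamma)=\begin{cases}1-a,&0\le\gamma\le\frac{1-a}2,\\[2pt] \gamma+\big(s\sqrt{1-\gamma}-a\sqrt\gamma\big)^2,&\frac{1-a}2<\gamma<\min\{a^2,1-a^2\},\\[2pt] \gamma+(1-2a^2)(1-2\gamma),&a^2\le\gamma<\frac12,\\[2pt] \bar\kappa,&\gamma\ge\bar\kappa.\end{cases}\tag{4}$$
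The third range is empty when $a^2\ge1/2$.

**Theorem 1.** Let $0<a<1$, $\gamma\ge0$ and $0<\kappa<1$. Then
$$\lim_{n\to\infty}\varepsilon^*(n,\lceil n^\kappa\rceil,n^\gamma)=\begin{cases}0,&\kappa<\kappa^*(\gamma),\\1,&\kappa>\kappa^*(\gamma).\end{cases}$$
If $\kappa<\min\{1/2,1-a\}$, the limit $0$ is attained with $\mathcal I=0$.

*Proof.* Put $k=\lceil n^\kappa\rceil$.

*Achievability.* For a Markov controller, $\mathcal V_T\to0$ whenever
$$n\,\mathbb E_0|\eta_1|^b\to0\quad\text{for some }b\in[1,2].\tag{5}$$
Indeed, both $\sum\eta_t$ and $\sum\eta_t^2$ then tend to zero in probability, so $L\to1$ in (3). Note also that $\mathbb E_0[|\ell_1-1|^b\mid X_0]\le2\mathbb E_0[\ell_1^b\mid X_0]$.

Alice uses a seed to mark each time as a *candidate*, independently with probability $2k/n$.

If $\kappa<\min\{1/2,1-a\}$, she resets at every candidate. Choose $b$ with $1/(1-\kappa)<b<\min\{2,1/a\}$. By (2), $\mathbb E_0\ell_1^b<\infty$, so (5) holds. Lemma 3(i) finishes this case.

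It remains to treat $a>1/2$ and $\gamma>(1-a)/2$. By continuity of $\kappa^*$ and monotonicity in the budget, we may assume $\gamma<\bar\kappa$. Then $\tau=\kappa^*-\gamma$ is positive. Alice now vetoes a candidate $t$ when $|X_{t-1}|>\sqrt{2\tau\log n}$. By Lemma 1, the expected number of vetoes is at most $n^{\kappa-\tau+o(1)}$. This is both $o(k)$ and $o(n^\gamma/\log n)$.

She may therefore stop vetoing after $m=\lfloor n^\gamma/\log(n+1)\rfloor$ vetoes, which changes the law by $o(1)$. Given the seed, there are then at most $(n+1)^m$ schedules, so $\mathcal I\le n^\gamma$. Lemma 3(i) applies again, and it suffices to check (5) for the unmodified controller.

Let $b=1/u$, where $u\ge1/2$ and $a^2<u\le a$. Integrating (2) over $|x|\le\sqrt{2\tau\log n}$ gives
$$n\,\mathbb E_0|\eta_1|^b\le n^{bE+o(1)},\qquad E=\kappa-1+u+\tau\,\frac{a^2-u^2}{u-a^2}.$$
Substituting $\tau=\kappa^*-\gamma$ shows that $E=\kappa-\kappa^*$ exactly when
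$$\kappa^*=1+\gamma-\frac{a^2(1-\gamma)}u-\frac{s^2\gamma}{1-u}.$$
In the third range of (4), this holds with $u=1/2$. In the second, it holds with
$$u=\frac{a\sqrt{1-\gamma}}{a\sqrt{1-\gamma}+s\sqrt\gamma}.$$
The conditions $u\ge1/2$, $u>a^2$ and $u\le a$ follow from $\gamma<a^2$, $\gamma<s^2$ and $\gamma>(1-a)/2$, respectively. Hence $E<0$, and (5) holds.

*Converse.* Suppose that numbers $x\ge0$ and $y>0$ satisfy
$$x=0\quad\text{or}\quad\kappa>x^2+\gamma,\tag{6}$$
$$2(\kappa-x^2-y^2)>\max\Big\{0,\ 1-x^2-\frac{(y+ax)^2}{s^2}\Big\}.\tag{7}$$
Put $\Lambda=\sqrt{2\log n}$, and call $t$ *exposed* if $|X_{t-1}|\ge x\Lambda$. Define
$$I_t=\mathbf 1\{\operatorname{sgn}(X_{t-1})Y_t\le-(y+ax)\Lambda\},\qquad q_0=Q\big((y+ax)\Lambda/s\big),\qquad q_1=Q(y\Lambda).$$
Then $q_0=o(q_1)$. Willie computes $T=\sum_{t\text{ exposed}}(I_t-q_0)$.

Under either hypothesis, the terms with $R_t=0$ form a martingale. By Lemma 1, its variance is at most
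$$n^{1-x^2-(y+ax)^2/s^2+o(1)}.\tag{8}$$

Let $m_0=kQ(x\Lambda)=n^{\kappa-x^2+o(1)}$. There are at least $m_0$ exposed resets w.h.p. For $x=0$ this is certain. Otherwise, Lemma 2 and Chernoff's bound show that it fails with probability at most $\exp(n^\gamma-m_0/4)$, which vanishes by (6).

At an exposed reset, $I_t\ge\mathbf 1\{\operatorname{sgn}(X_{t-1})X_t\le-y\Lambda\}$. Taken over successive exposed resets, the latter indicators are an initial segment of an i.i.d. Bernoulli$(q_1)$ sequence. Except with probability $ne^{-m_0q_1/8}$, its first $j$ terms sum to at least $jq_1/2$ for every $j\in[m_0,n]$. By (7), $m_0q_1=n^{\kappa-x^2-y^2+o(1)}$ grows polynomially. So the resets contribute at least $m_0q_1/3$ to $T$ w.h.p.

By (7), the variance (8) is $o((m_0q_1)^2)$. Hence both errors of the test $T>m_0q_1/6$ vanish, uniformly over controllers. It remains to choose $x$ and $y$.

| Case | $x$ | $y$ |
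|---|---|---|
| $\kappa>1/2$ | $0$ | sufficiently small |
| $\kappa>1-a^2$ | $0$ | $s$ |
| first range of (4) | $\sqrt{(1-a)/2}$ | $\sqrt{(1-a)/2}$ |
| second range | $s\sqrt{1-\gamma}-a\sqrt\gamma$ | $\sqrt\gamma$ |
| third range | $\sqrt{(1-2a^2)(1-2\gamma)}$ | $ax/(1-2a^2)$ |

The first two rows are immediate. In the next two, the right side of (7) is zero and $x^2+\gamma\le x^2+y^2=\kappa^*$. In the last row, $x^2+\gamma=\kappa^*$, $y^2\le\gamma$, and the right side of (7) equals $2(\gamma-y^2)$. Thus (6) and (7) can be met for every $\kappa>\kappa^*$. ∎

**Remark 1.** Arbitrary causal control between the resets cannot raise the exponent above $\bar\kappa$. Shifting a centered Gaussian only increases its two-sided tails. So the conditional probability of $|Y_t|>w$ is always at least $q_0=2Q(w/s)$, and is at least $q_1=2Q(w)$ at a reset. Thin these events to probability exactly $q_1$ at the first $k$ resets and $q_0$ elsewhere. The thinned count has mean $nq_0+k(q_1-q_0)$ and variance at most $nq_0+kq_1$, and Willie's count is at least as large. Chebyshev's inequality gives detection with $w=1$ if $\kappa>1/2$, and with $w=s\sqrt{2\log n}$ if $\kappa>1-a^2$.

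### A. Results under a limited-information controller

Let $a^2<1/2$. By (2), the chi-square divergence of a reset from an ordinary transition at state $x$ is
$$\chi(x)=\frac{1-a^2}{\sqrt{1-2a^2}}\exp\Big(\frac{a^2x^2}{1-2a^2}\Big)-1\ \ge\ \chi(0)>0.$$
For $0<\rho\le\infty$, define
$$J(\rho)=\inf\big\{\langle f^2\chi\rangle:\ f\ge0,\ \langle f\rangle=1,\ \langle f\log f\rangle\le\rho\big\}.$$
Here $f\varphi$ will be the density of the states that Alice discards.

**Theorem 2.** Let $0<a^2<1/2$, $0<\rho\le\infty$, and $k/\sqrt n\to c\in(0,\infty)$. Then
$$\lim_{n\to\infty}\varepsilon^*(n,k,\rho k)=1-2Q\Big(\frac c2\sqrt{J(\rho)}\Big).$$

In other words, with $\rho$ nats per reset and $0<\varepsilon<1$, the largest number of $\varepsilon$-covert resets is asymptotic to $2Q^{-1}(\frac{1-\varepsilon}2)\sqrt{n/J(\rho)}$. With unlimited information, $J(\infty)=1/\langle1/\chi\rangle$. The controller below meets the budget in the sense of Definition 1. Unlike in Theorem 1, we do not claim that it uses only $e^{\rho k}$ transcripts.

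The following claim, proved in Appendix B, describes the minimizer.

**Claim 1.** $J$ is continuous on $(0,\infty]$. The infimum is attained by a positive, bounded, continuous $f$. The function $w=f\chi$ satisfies either (i) $w\equiv J(\rho)$, or (ii) $\rho<\infty$ and $w=J(\rho)+\lambda\rho-\lambda\log f$ for some $\lambda>0$.

*Proof of Theorem 2.* Fix a small $\delta>0$.

*Achievability.* Let $f$ be the minimizer for $\rho'=\rho/(1+2\delta)$. Put $\bar p=(1+\delta)k/n$, and use the Markov controller $p=\bar pf$.

Under $\mathbb P_0$, the variables $f(X_{t-1})(\ell_t-1)$ are stationary ergodic martingale differences with variance $J(\rho')$. Put $d=(1+\delta)c\sqrt{J(\rho')}$. Then $\sum\eta_t\Rightarrow\mathcal N(0,d^2)$, while $\sum\eta_t^2\to d^2$ and $\max|\eta_t|\to0$ in probability. Hence $\log L\Rightarrow\mathcal N(-d^2/2,d^2)$, and (3) gives $\mathcal V_T\to1-2Q(d/2)$.

Under $\mathbb P_1$, Lemma 1 gives $\sum_{t\le n-k}p(X_{t-1})=(1+\delta)k+o_P(k)$. The number of resets by time $n-k$ differs from this sum by a martingale of variance $O(k)$. It therefore exceeds $k$ w.h.p.

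If $\rho<\infty$, we must also enforce the budget. Let $q$ be the law of an i.i.d. Bernoulli$(\bar p)$ schedule. The running logarithm of $p(\mathbf r\|\mathbf x)/q(\mathbf r)$ is
$$\Gamma_t=\sum_{j\le t}\Big[R_j\log f(X_{j-1})+(1-R_j)\log\frac{1-\bar pf(X_{j-1})}{1-\bar p}\Big].$$
Its increments are bounded above by a constant $C_1$. Given the history before $R_j$ is drawn, the $j$th increment has second moment $O(\bar p)$. Its mean is a relative entropy, hence nonnegative, and equals $\bar p\,(f\log f+1-f)(X_{j-1})+O(\bar p^2)$. Lemma 1 and Doob's inequality give
$$\max_t\Gamma_t\le(1+\delta)\rho'k+o_P(k).$$
Alice switches permanently to the blind rule $q$ once $\Gamma_t>\rho k-C_1$, which happens with probability $o(1)$. The resulting controller satisfies $p(\mathbf r\|\mathbf x)\le e^{\rho k}q(\mathbf r)$ for all $\mathbf r$ and $\mathbf x$, so $\mathcal I\le\rho k$. Apply Lemma 3(i) and let $\delta\to0$.

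*Converse.* By Lemma 3(ii), it suffices to analyze a test against capped controllers. Let $f$ and $w$ be as in Claim 1, and write $J=J(\rho)$. We first choose a constant $C_0$ such that $\bar w=\min\{w,C_0\}$ satisfies
$$\sum_{j\le k}\bar w(S_j)\ge k(J-2\delta)\quad\text{w.h.p.}\tag{9}$$
In case (i), take $C_0=J$. In case (ii), $\langle e^{-w/\lambda}\rangle=e^{-\rho-J/\lambda}$, so a large $C_0$ gives $\langle e^{-\bar w/\lambda}\rangle\le e^{-\rho-(J-\delta)/\lambda}$. Then
$$\mathbb P_1\Big\{\sum_{j\le k}\bar w(S_j)<k(J-2\delta)\Big\}\overset{(a)}\le e^{\rho k}e^{k(J-2\delta)/\lambda}\langle e^{-\bar w/\lambda}\rangle^k\overset{(b)}\le e^{-k\delta/\lambda},$$
where (a) is by Lemma 2 and Markov's inequality, and (b) is by the choice of $C_0$.

Next, define the bounded score
$$\zeta_0(x,y)=\begin{cases}f(x)\min\{\ell(x,y),M\},&|x|\le A,\\2C_0\,\mathbf 1\{|y-ax|>aA/2\},&|x|>A.\end{cases}$$
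Let $\zeta$ be $\zeta_0$ minus its mean under an ordinary transition from $x$. Let $v(x)$ be the variance of $\zeta$ under that transition, and $m(x)$ its mean under a reset.

For $|x|>A$, the indicator has probability $2Q(aA/2s)$ without a reset, and at least $1-2Q(aA/2)$ with one. So for large $A$ we have $v\le\delta$ and $m\ge C_0$ there. For $|x|\le A$, truncation cannot increase variance, so $v\le f^2\chi$. Also, by Dini's theorem, $m\to w$ uniformly on $[-A,A]$ as $M\to\infty$. We can thus fix $A$ and $M$ so that
$$m\ge(1-\delta)\bar w\ge0\ \text{ everywhere},\qquad 0<\sigma^2:=\langle v\rangle\le J+\delta.$$

Willie computes $T=n^{-1/2}\sum_t\zeta(X_{t-1},X_t)$. This is a martingale plus the drift $n^{-1/2}\sum_tR_tm(X_{t-1})$. The martingale has increments $O(n^{-1/2})$. Its conditional variances sum to $n^{-1}\sum_tv(X_{t-1})+O(n^{-1/4})$, which tends to $\sigma^2$ by Lemma 1. It therefore converges to $\mathcal N(0,\sigma^2)$, both under $\mathbb P_0$ and along any sequence of capped controllers.

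Under $\mathbb P_0$ the drift is zero. Under control, by (9), it is at least $\mu-o(1)$ w.h.p., where $\mu=c(1-\delta)(J-2\delta)$. The test $T>\mu/2$ gives $\liminf\varepsilon^*\ge1-2Q(\mu/2\sigma)$. Let $\delta\to0$. ∎

### B. Results under a maximal-information controller

Now let $a^2>1/2$. The chi-square divergence is infinite at every state, and Willie's evidence comes from a few extreme transitions. Put
$$\nu=\frac{a^2}{1-a^2}>1,\qquad D=\frac{\sqrt\nu}2\int_{-\infty}^\infty\frac{du}{\cosh^\nu u},\qquad N=(Dn)^{1-a^2}\big(\pi(1-a^2)\log n\big)^{a^2-1/2}.$$
Let $\Pi_c$ be the law of a Poisson process on $(0,\infty)$ with intensity $v^\nu+c$, and let $\Delta(c)=\mathcal V_T(\Pi_0,\Pi_c)$.

**Theorem 3.** Let $1/2<a^2<1$ and $k/N\to c\in(0,\infty)$. Then
$$\lim_{n\to\infty}\varepsilon^*(n,k,\infty)=\Delta(c).$$
The function $\Delta$ is continuous, with $\Delta(0)=0$ and $\Delta(c)\to1$ as $c\to\infty$. Hence, for each $\varepsilon\in(0,1)$, the largest number of $\varepsilon$-covert resets under unlimited information is $\Theta\big(n^{1-a^2}(\log n)^{a^2-1/2}\big)$.

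The proof uses a statistic whose law at a reset does not depend on the state Alice picks. For $z\ge0$, let
$$F_x(z)=Q(z-|x|/a)+Q(z+|x|/a),\qquad V_t=F_{X_{t-1}}\big(|X_t-X_{t-1}/a|\big).$$
Here $F_x(z)$ is the probability that a standard Gaussian lies at distance at least $z$ from $x/a$. So at a reset, $V_t$ is uniform on $(0,1)$ given $\mathcal F_{t-1}$. By (1), at an ordinary transition from $x$ it has the increasing density
$$h_x(v)=s^{-1}\exp\Big(\frac{x^2}2-\frac\nu2F_x^{-1}(v)^2\Big),$$
and $\ell_t=1/h_{X_{t-1}}(V_t)$. The required estimates are proved in Appendix C.

**Claim 2.** Let $\omega=Q^{-1}(1/N)$ and $H_v(x)=h_x(v/N)$. Fix $\nu'\in(1,\nu)$.

(i) For fixed $v>0$, we have $\|H_v\|_\infty=O(N\omega/n)$ and $\frac nN\langle H_v\rangle\to v^\nu$. Moreover,
$$\lim_{M\to\infty}\limsup_n\tfrac nN\big\langle H_v\mathbf 1\{|x|>M/\omega\}\big\rangle=0.$$

(ii) For fixed $M$, $H_1(x)/H_v(x)\to v^{-\nu}$ uniformly over $|x|\le M/\omega$ and $1/M\le v\le M$.

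(iii) $H_1(x)/H_v(x)\le Cv^{-\nu'}$ for all $x$ and all $2\le v\le N$.

*Proof of Theorem 3.* Poisson laws with intensities $\lambda$ and $\lambda'$ have Hellinger affinity $\exp(-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2)$. Hence
$$\mathcal V_T(\Pi_c,\Pi_{c'})^2\le\int_0^\infty\min\{|c-c'|,\ (c-c')^2v^{-\nu}\}\,dv.$$
Since $\nu>1$, $\Delta$ is continuous. Counting the points in $(0,1]$ shows that $\Delta(c)\to1$ as $c\to\infty$.

Let $\Delta_A(c)$ be the total variation between the restrictions to $(0,A]$, so that $\Delta_A(c)\uparrow\Delta(c)$. Define
$$T_{A,c}=\sum_{t:\,NV_t\le A}\log\big(1+c(NV_t)^{-\nu}\big)-cA.$$
The same function of the Poisson points is the log-likelihood ratio of these restrictions. It is almost surely continuous, and its law has no atom at zero.

*Converse.* Take any sequence of capped controllers. Put $\xi_t=\infty$ at resets after the $k$th, and $\xi_t=NV_t$ at all other times. The conditional probability of $\xi_t\le v$ is $v/N$ at each of the first $k$ resets. At an ordinary transition it is $G(X_{t-1})$, where $G=N^{-1}\int_0^vH_u\,du$.

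By Claim 2(i) and monotonicity of $H_u$ in $u$, we have $\|G\|_\infty=O(\omega/n)$ and $n\langle G\rangle\to\int_0^vu^\nu du$. Lemma 1 then gives
$$\sum_t\mathbb P_1'(\xi_t\le v\mid\mathcal F_{t-1})\to\int_0^v(u^\nu+c)\,du\quad\text{in probability}.$$
By Lemma 4, the points $\xi_t$ converge to $\Pi_c$ on $(0,A]$. Likewise, they converge to $\Pi_0$ under $\mathbb P_0$. The omitted resets can only increase $T_{A,c}$. Thus Lemma 3(ii), applied to $\{T_{A,c}>0\}$, gives $\liminf\varepsilon^*\ge\Delta_A(c)$. Let $A\to\infty$.

*Achievability.* Fix $c'>c$ and use the Markov controller $p=c'H_1$. Write $p_t=p(X_{t-1})$. By Claim 2(i) and Lemma 1, under both hypotheses,
$$\|p\|_\infty=O(N\omega/n),\qquad\sum_tp_t=c'N+o_P(N).\tag{10}$$
As in Theorem 2, there are at least $k$ resets by time $n-k$ w.h.p., so Lemma 3(i) applies.

We evaluate $\log L$ under $\mathbb P_0$, with $A\ge2$ fixed. First consider the times with $NV_t\le A$. By Claim 2(i), their expected number is bounded. The expected number among them with $|X_{t-1}|>M/\omega$ or $NV_t<1/M$ is asymptotically as small as we wish when $M$ is large. At the others, Claim 2(ii) gives $\eta_t=c'(NV_t)^{-\nu}+o(1)$. Therefore
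$$\sum_{NV_t\le A}\log(1+\eta_t)=T_{A,c'}+c'A+o_P(1).\tag{11}$$

For the remaining times, Claim 2(iii) gives
$$\sum_t\mathbb E_0\big[p_t^2\ell_t^2\mathbf 1\{NV_t>A\}\big]=\frac nN\Big\langle p\int_A^N\frac{c'H_1}{H_v}\,dv\Big\rangle\le CA^{1-\nu'},\tag{12}$$
with $C$ independent of $A$. Also $\sum_t\mathbb E_0p_t^2=O(N^2\omega/n)\to0$, since $a^2>1/2$.

The variables $\eta'_t=p_t(\ell_t\mathbf 1\{NV_t>A\}-1+A/N)$ are martingale differences. Since $|\log(1+\eta)-\eta|\le\eta^2$ for $\eta\ge-1/2$,
$$\sum_{NV_t>A}\log(1+\eta_t)=\sum_t\eta_t'-\frac AN\sum_tp_t+\sum_{NV_t\le A}p_t+O\Big(\sum_{NV_t>A}\eta_t^2\Big).$$
By (10), the second term tends to $-c'A$ and the third to zero. By (12), the first and last terms have expected absolute value at most $CA^{(1-\nu')/2}+o(1)$.

The function $u\mapsto(1-e^u)^+$ is bounded and 1-Lipschitz. Combining the last display with (3), (11) and the Poisson limit under $\mathbb P_0$, we obtain
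$$\limsup_n\mathcal V_T\le\Delta_A(c')+CA^{(1-\nu')/2}.$$
Let $A\to\infty$ and then $c'\downarrow c$. ∎

## Appendix

### A. Proofs of Lemmas 1–4

*Proof of Lemma 1.* At a reset, $\mathbb E_1[e^{\theta X_t^2}\mid\mathcal F_{t-1}]$ is a finite constant. Otherwise it equals $(1-2\theta s^2)^{-1/2}e^{\theta'X_{t-1}^2}$, where $\theta'=\theta a^2/(1-2\theta s^2)<\theta$. In both cases it is at most $\frac12e^{\theta X_{t-1}^2}+C$, and the first assertion follows by induction.

For the second, let $\|g\|_\infty\le1$ and let $P$ be the uncontrolled transition operator. Comparing $\mathcal N(a^jx,1-a^{2j})$ with $\mathcal N(0,1)$ in total variation gives $|P^jg(x)-\langle g\rangle|\le Ca^j(1+|x|)$. Hence $\hat g=\sum_{j\ge0}(P^jg-\langle g\rangle)$ satisfies $\hat g-P\hat g=g-\langle g\rangle$ and $\langle\hat g\rangle=0$. Both $|\hat g|$ and $|P\hat g|$ are at most $C(1+|x|)$. The sum in the lemma equals
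$$\hat g(X_0)-\hat g(X_n)+\sum_t\big[\hat g(X_t)-(1-R_t)P\hat g(X_{t-1})\big]-\sum_tR_tP\hat g(X_{t-1}).$$
The first sum is a martingale with variance $O(n)$. By Cauchy–Schwarz, the second has expected absolute value at most $C\sqrt{n\,\mathbb E_1K}\le Cn^{7/8}$. ∎

*Proof of Lemma 2.* Let $\mathbb P_{\mathbf r}$ be the output law under the fixed schedule $\mathbf r$. The joint law of schedule and output is $p(\mathbf r\|\mathbf x)\,\mathbb P_{\mathbf r}(d\mathbf x)$. Under $\mathbb P_{\mathbf r}$, the $S_j$ are the last states of independent stationary segments, so they are i.i.d. standard Gaussian. Bound $p(\mathbf r\|\mathbf x)$ by its supremum and sum over schedules with at least $k$ resets. ∎

*Proof of Lemma 3.* (i) If fewer than $k$ resets have occurred by time $n-k$, reset at all remaining times. The two controllers agree w.h.p. The new channel from output to schedule is the old one followed by a deterministic map, and merging schedules cannot increase $\mathcal I$.

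(ii) The conditional probability of $|Y_t|>1$ is $q_0=2Q(1/s)$ without a reset. With a reset it is at least $2Q(1)=q_0+2\delta$, where $\delta>0$. Let $\mathcal E$ be the event that $|Y_t|>1$ at least $nq_0+\delta n^{3/4}$ times. Chebyshev's inequality for the compensated count shows that $\mathbb P_0(\mathcal E)$ and $\mathbb P_1(\mathcal E^c,\ K\ge n^{3/4})$ are $O(n^{-1/2})$. The controller and its capped version can be coupled to agree on $\{K<n^{3/4}\}$. Hence $\mathbb P_1(\mathcal A\cup\mathcal E)\ge\mathbb P_1'(\mathcal A)-Cn^{-1/2}$, and the test $\mathcal A\cup\mathcal E$ gives the bound. ∎

*Proof of Lemma 4.* Let $g\ge0$ be a step function vanishing outside $(0,A]$, and put $\psi_t=\mathbb E[1-e^{-g(\xi_t)}\mid\mathcal F_{t-1}]$. Then $\sum\psi_t\to\Psi=\int(1-e^{-g})\lambda$ and $\prod(1-\psi_t)\to e^{-\Psi}$ in probability. The product $\prod e^{-g(\xi_t)}/(1-\psi_t)$ is a martingale with mean one. Stop it just before the predictable sum $\sum\psi_t$ exceeds $\Psi+1$. It is then uniformly bounded, and w.h.p. the stopping has no effect. Thus $\mathbb Ee^{-\sum g(\xi_t)}\to e^{-\Psi}$, which is the Poisson Laplace functional. ∎

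### B. Proof of Claim 1

By Cauchy–Schwarz, $f_\infty=\chi^{-1}/\langle\chi^{-1}\rangle$ is the minimizer without the information constraint. This gives case (i) for $\rho\ge\rho_\infty:=\langle f_\infty\log f_\infty\rangle$, and $\rho_\infty$ is finite. Since $J$ is finite, convex and eventually constant, it is continuous on $(0,\infty]$.

Let $\rho<\rho_\infty$. For $\theta\ge0$, let $g_\theta(x)\in(0,1]$ solve $g=e^{-\theta\chi(x)g}$, and put $f_\theta=g_\theta/\langle g_\theta\rangle$. The quantity $\langle f_\theta\log f_\theta\rangle$ is continuous in $\theta$ and vanishes at $\theta=0$. In terms of the Lambert function $W$,
$$\frac{\theta g_\theta}{W(\theta)}=\frac{W(\theta\chi)}{\chi W(\theta)}\to\frac1\chi\qquad(\theta\to\infty).$$
Since $W$ is increasing and concave, this ratio is at most $\max\{1,1/\chi(0)\}$. So $f_\theta\to f_\infty$ boundedly, and some $\theta>0$ gives $\langle f_\theta\log f_\theta\rangle=\rho$.

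For this $f=f_\theta$, the defining equation gives $w=w_0-\lambda\log f$, with $\lambda=1/(\theta\langle g_\theta\rangle)$ and $w_0$ constant. Hence $\langle f^2\chi\rangle=w_0-\lambda\rho$.

Any feasible $h$ of finite cost has $\langle h\log f\rangle\le\langle h\log h\rangle\le\rho$, so $\langle hw\rangle\ge\langle f^2\chi\rangle$. Therefore
$$\langle h^2\chi\rangle\ge2\langle hw\rangle-\langle f^2\chi\rangle\ge\langle f^2\chi\rangle.$$
Thus $f$ is a minimizer, and case (ii) holds. ∎

### C. Proof of Claim 2

Write $m=|x|/a$ and $z_u=Q^{-1}(u)$. Since $Q(z-m)\le F_x(z)\le2Q(z-m)$,
$$z_u+m\le F_x^{-1}(u)\le z_{u/2}+m.\tag{13}$$
We use $Q(z)\sim\varphi(z)/z$. It implies $\omega^2\sim2s^2\log n$, and $e^{-z_u^2/2}\asymp u\sqrt{\log(1/u)}$ on $(0,1/2]$.

Put $x=a\xi/\omega$ and $z=F_x^{-1}(v/N)$. Uniformly for bounded $\xi$ and for $v$ in compact subsets of $(0,\infty)$, (13) gives $z\sim\omega$. Hence $v/N\sim2\cosh(\xi)\varphi(z)/\omega$, and
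$$H_v(x)\sim\frac1s\Big(\frac{\sqrt{\pi/2}\;\omega v}{N\cosh\xi}\Big)^\nu.\tag{14}$$
This proves (ii).

Next, $\nu m^2\ge x^2$. So for fixed $v$, large $n$ and all $x$, the lower bound in (13) gives
$$H_v(x)\le s^{-1}e^{-\nu z_{v/N}^2/2}e^{-\nu z_{v/N}m}\le C(\omega/N)^\nu e^{-|\xi|}.\tag{15}$$
By (14), (15) and dominated convergence in $\xi$,
$$\langle H_v\rangle\sim D\big(\sqrt{\pi/2}\;\omega\big)^{\nu-1}(v/N)^\nu\sim\frac Nn\,v^\nu,$$
where the last step uses $N^{\nu+1}=Dn(\pi s^2\log n)^{(\nu-1)/2}$. Since $(\omega/N)^\nu\asymp N\omega/n$, (15) also gives the other two assertions of (i).

Finally, let $2\le v\le N$, so that $0\le z_{v/2N}\le\omega$. By (13),
$$F_x^{-1}(1/N)^2-F_x^{-1}(v/N)^2\ge(\omega+m)^2-(z_{v/2N}+m)^2\ge\omega^2-z_{v/2N}^2.$$
Therefore
$$\frac{H_1(x)}{H_v(x)}\le Cv^{-\nu}\Big(\frac{\log N}{\log(2N/v)}\Big)^{\nu/2}\le Cv^{-\nu}(1+\log v)^{\nu/2}\le Cv^{-\nu'},$$
which is (iii). ∎
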